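# Supervised community detection with strongly correlated edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised community detection looks for the partition of the nodes that best predicts a response from a network-valued covariate. In brain networks, edges are strongly correlated across subjects, and the pattern of correlation need not resemble the predictive partition. Exhaustive search over partitions is insensitive to this, but guarantees for tractable methods deteriorate as correlations grow. We show that this loss can be avoided when networks without responses are available. We consider sub-Gaussian networks on $n$ nodes with standardized edges, whose covariance is bounded from below and otherwise arbitrary, so that its condition number may be of order $n^2$. With $K$ communities, noise level $\sigma$ and $N$ labeled networks, we give a polynomial-time estimator whose excess prediction error is $\sigma^2Kn/N$ up to logarithmic factors. For bounded $K$ this is the minimax rate for *independent* edges. The method also recovers the communities exactly, with no rank or eigengap condition on the coefficients. About $n$ labeled and $n^2$ unlabeled networks suffice. We then prove that low-degree polynomial tests need $N^2(N+M)\ge n^{4-o(1)}$ when $M$ unlabeled networks are given. This is evidence that $n^2$ unlabeled networks are necessary, and that without them efficient methods need at least $n^{4/3-o(1)}$ subjects.

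## 1 Introduction

In many neuroimaging studies each subject contributes a network on a common set of nodes, together with a phenotype. The network has order $n^2$ edges, far more than the number of subjects, so predicting the phenotype requires structural assumptions. Arroyo and Levina (2020) proposed to make the regression coefficients constant on the cells of an unknown partition of the nodes, and to learn this partition from the response. Their motivation was that the brain systems relevant to a phenotype may differ from the communities visible in the networks.

Their estimator is a combinatorial least squares problem. They approximate it by an iterative method, started from spectral clustering of the marginal covariances between edges and response. The starting point is derived for uncorrelated edges, which they acknowledge may be unrealistic. Their theory allows the correlations generated by a block model that has the *same* communities as the coefficients. With independent and identically distributed edges, their bound requires $N\gg n^4$. This leaves open how many subjects an efficient method needs when the edges are strongly correlated in a way unrelated to the response.

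For sparse regression, the corresponding question has a well-known answer. If the covariates are standardized and the smallest eigenvalue of their covariance is bounded below, the lasso is nearly minimax, however large the other eigenvalues are (Raskutti et al., 2010). We know of no analogous result for block-constant or low-rank coefficients. The standard guarantee for nuclear norm penalization (Negahban and Wainwright, 2011) involves the largest variance of $x^TAy$ over unit vectors $x,y$. This is already of order $n^2$ when subjects differ in their average connectivity. Rank-constrained least squares needs no eigenvalue conditions (Law et al., 2021), but no efficient algorithm for it is known. When the covariance is known, a few outlying eigenvalues can be treated separately, as Kelner et al. (2023) do for sparse regression. Standardized networks, however, can have $k$ eigenvalues of order $n^2/k$ for any $k$.

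Here we prove the missing analogue, using unlabeled networks. Given a lower bound on the covariance, **correlation between standardized edges costs only logarithmic factors in polynomial time** (Theorem 1). The method also recovers the communities exactly (Theorem 2). Its main ingredient is a way to learn from the failure of a convex estimator. We multiply the dual solution by an independent noisy estimate of the coefficients, and the product reveals directions that should not have been penalized.

The unlabeled networks appear to play a purely computational role. Exhaustive search does not need them, while low-degree polynomials do (Theorem 3). Our lower bound adapts the negative spike construction of Kelner et al. (2024) and Buhai et al. (2024) from sparse regression to networks. A computational benefit of combining labeled and unlabeled data was also found by Azar and Nadler (2024), for sparse Gaussian mixtures.

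Section 2 formulates the problem and Section 3 describes the method. Section 4 states the guarantees and the lower bound, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2 Supervised community detection with unlabeled networks

Let $n\ge3$, and let $\mathcal V$ be the space of symmetric $n\times n$ matrices with zero diagonal, with inner product $\langle U,W\rangle=\operatorname{tr}(U^TW)$. For symmetric $W$, let $W^\circ\in\mathcal V$ be $W$ with its diagonal set to zero. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}(W)=(W+W^T)/2$. A positive definite operator $\Gamma$ on $\mathcal V$ defines the norm $\|W\|_\Gamma=\langle W,\Gamma W\rangle^{1/2}$.

We observe $N$ independent copies $(A^{(t)},Y_t)$ of a pair $(A,Y)\in\mathcal V\times\mathbb R$, and $M$ further independent copies of $A$ alone. The model is
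$$
Y=\langle A,B\rangle+\epsilon,\qquad B=ZCZ^T. \tag{1}
$$
Here $Z\in\{0,1\}^{n\times K}$ is the membership matrix of labels $z_1,\dots,z_n$, and $C$ is a symmetric $K\times K$ matrix. Only $B^\circ$ affects the response.

The second moment operator $\Sigma$, defined by $\Sigma W=\mathbb E[\langle A,W\rangle A]$, is unknown. When $\mathbb E[\epsilon A]=0$, the excess squared prediction error of an estimate $\hat B\in\mathcal V$ is $\|\hat B-B^\circ\|_\Sigma^2$. As a benchmark we use the estimator of Arroyo and Levina with squared loss and no penalty,
$$
\hat B_{\rm LS}\in\operatorname*{argmin}_{W=(Z'C'Z'^T)^\circ}\ \sum_{t=1}^N\big(Y_t-\langle A^{(t)},W\rangle\big)^2, \tag{2}
$$
where $Z'$ ranges over all $K^n$ membership matrices.

## 3 Algorithms for correlated edges

The method proceeds in rounds, each using fresh data. A round receives an estimate $Q\in\mathcal V$ and a number $s$ that bounds both its error and the noise level. It uses $2m$ labeled networks and returns an improved estimate. Throughout,
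$$
\tau=s/\sqrt m,\qquad \ell=\log N,
$$
and $\gamma$ is a lower bound on the smallest eigenvalue of $\Sigma$.

### 3.1 Spectral initialization

The first step turns each labeled network into a nearly unbiased observation of $B^\circ$, as in debiased estimation (van de Geer et al., 2014). The inverse of $\Sigma$ is estimated by a Neumann series with a fresh batch for each factor, a device used by Agarwal et al. (2017). The unobserved diagonal of $B$ is filled in from a nearest neighbor, in the spirit of Zhang et al. (2017).

**Algorithm 1 (Spectral initialization).**

*Input:* $Q$, $2m$ labeled networks, and $(q+1)nm$ unlabeled networks, where $q=\lceil\log_2m\rceil$.

1. Split the unlabeled networks into batches $0,\dots,q$ of size $nm$, with empirical second moment operators $\hat\Sigma_0,\dots,\hat\Sigma_q$. Put $\Gamma=\hat\Sigma_0$.
2. Starting from $\Omega_0=0$, compute $\Omega_b=(I-\Gamma^{-1}\hat\Sigma_b)\Omega_{b-1}+\Gamma^{-1}$. Put $\Omega=\Omega_q$.
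3. For $t\le2m$ put $X_t=Q+(Y_t-\langle A^{(t)},Q\rangle)\,\Omega A^{(t)}$. Let $\bar X$ and $\bar X'$ be the averages of the first $m$ and the last $m$ of these.
4. For each node $u$, choose $v\ne u$ minimizing $\max_{w\notin\{u,v\}}|\bar X_{uw}-\bar X_{vw}|$. Let $\hat D$ be the diagonal matrix with $\hat D_{uu}=\bar X_{uv}$.
5. Let $\hat V\in\mathbb R^{n\times K}$ contain the eigenvectors of $\bar X+\hat D$ for its $K$ eigenvalues of largest magnitude. Let $\tilde B$ be the corresponding rank $K$ approximation.

The remainder $\Delta=B-\tilde B$ is small in spectral norm. Its prediction error can still be very large, because $\Delta$ may align with directions of high variance.

### 3.2 Iterative correction of the penalty

Let $\Lambda$ be the average of the squared adjacency matrices in batch $0$, and order its eigenvectors by decreasing eigenvalue. For $0\le j\le J=\lfloor\log_2n\rfloor$, let $P_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$, and put $R_j=\sum_{i\ge j}P_i$. Then
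$$
\operatorname{rank}P_j\le2^j,\qquad \|R_j\Lambda R_j\|\le2^{-j}\operatorname{tr}\Lambda. \tag{3}
$$
Define a norm on $\mathcal V$ and bilinear maps by
$$
\mathcal N(H)=\max_j2^{j/2}\|R_jHR_j\|,\qquad 
\Phi_j(X,H)=\operatorname{sym}\big(P_jX(2R_j-P_j)HP_j\big).
$$
For symmetric $X$ and $H$, the quantity $\operatorname{tr}(P_jXP_iH)$ is symmetric in $i,j$. Hence
$$
\sum_j\operatorname{tr}\Phi_j(X,H)=\langle X,H\rangle. \tag{4}
$$
The tuning parameters are
$$
\lambda=c_1\tau n\sqrt\ell,\qquad \theta=c_2\lambda s\ell\sqrt{m/\gamma},
$$
for sufficiently large constants $c_1,c_2$.

**Algorithm 2 (Iterative correction).**

*Initialize:* $S_{j,0}=0$ for all $j$.

*Iterate* for $t=1,\dots,m$:

1. Let $U_t$ be the span of all eigenvectors of $S_{0,t-1},\dots,S_{J,t-1}$ with eigenvalue greater than $\theta$.
2. Solve the convex program
$$
H_t=\operatorname*{argmin}_{H\in\mathcal V}\Big\{\|H-\Gamma(\bar X-\tilde B^\circ)\|_{\Gamma^{-1}}:\ \mathcal N(H)\le\lambda,\ \ Hx=0\text{ for all }x\in U_t\Big\}. \tag{5}
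$$
3. For each $j$, put $S_{j,t}=S_{j,t-1}+\Phi_j(X_{m+t}+\hat D-\tilde B,\ H_t)$.

*Output:* $Q^+=\bar X-m^{-1}\sum_t\Gamma^{-1}H_t$.

Problem (5) is dual to a least squares problem for $\Delta$ with a penalty of nuclear norm type, in which the directions in $U_t$ are not penalized. Its prediction error is essentially bounded by $\langle H_t,\Delta\rangle$. If these inner products are large on average, then by (4) some matrix $\Phi_j(\Delta,\sum_tH_t)$ has a large trace. This matrix has low rank, so it has a large eigenvalue.

The matrix $S_{j,t}$ estimates it from fresh observations. The noise is confined to $2^j$ dimensions, which contributes a factor $2^{j/2}$. The constraint on $H_t$ contributes a factor $2^{-j/2}$. These cancel, so the eigenvalue can be detected equally well at every level of variance. Once it is detected, its eigenvector enters $U_t$, and this stops its growth to first order. Steering a running sum in this way goes back to Blackwell (1956), and freezing the directions that reach a threshold is familiar from discrepancy theory (Lovett and Meka, 2015).

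**The complete method.** Given $\rho\ge\|B^\circ\|_\Sigma$ and a noise bound $\sigma>0$, put
$$
T=1+\lceil\log_2(2+\rho/\sigma)\rceil,\qquad m=\lfloor N/(2T)\rfloor.
$$
Start from $Q=0$. In round $i=1,\dots,T$, run Algorithms 1 and 2 with $s=\max\{\sigma,2^{1-i}\rho\}$, and replace $Q$ by $Q^+$. The final value is $\hat B$.

To estimate the communities, use the matrix $(\bar X'+\hat D)\hat V$ from the last round. Join two nodes if their rows are within Euclidean distance $2c_3\tau\sqrt{(K+\ell)/\gamma}$, for a sufficiently large constant $c_3$, and return the connected components.

## 4 Theory

We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

**Assumption 1 (Block-constant best linear predictor).** Model (1) holds with $\mathbb E[\epsilon A]=0$, $\|\epsilon\|_{\psi_2}\le\sigma$ and $\|B^\circ\|_\Sigma\le\rho$.

**Assumption 2 (Correlated sub-Gaussian networks).** We have $\mathbb E\|A\|_F^2\le n^2$. There are $\gamma\in(0,1]$ and $\nu\ge1$ such that, for all $W\in\mathcal V$,
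$$
\|W\|_\Sigma^2\ge\gamma\|W\|_F^2,\qquad \|\langle A,W\rangle\|_{\psi_2}\le\nu\|W\|_\Sigma.
$$

The first requirement holds for standardized edges. The second holds whenever each edge contains independent noise of variance at least $\gamma/2$. The third holds for every Gaussian distribution, with an absolute constant $\nu$. Nothing links the distribution of $A$ to $Z$. The constants $c,c_0,c_1,\dots$, and those hidden in $\lesssim$, depend only on $\nu$.

The first result is standard and fixes the statistical benchmark.

**Proposition 1.**

*(a) Let $d=n\log K+K^2+\ell$. Under Assumptions 1 and 2, if $N\ge cd$, then $\|\hat B_{\rm LS}-B^\circ\|_\Sigma^2\lesssim\sigma^2d/N$ with probability at least $1-1/N$.*

*(b) Let $K\ge2$, $N\ge n$ and $\rho\ge\sigma$, with $n$ large. Suppose the edges are independent $N(0,1)$ and $\epsilon\sim N(0,\sigma^2)$ is independent of them. Then, for any $M$, every estimator has worst-case expected error $\gtrsim\sigma^2n/N$.*

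Our main result is that this benchmark is nearly attained in polynomial time.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and*
$$
N\ge c_0\,\frac{TKn\log^3N}{\sqrt\gamma},\qquad M\ge nN\log_2N. \tag{6}
$$
*Then, with probability at least $1-1/N$, the method of Section 3 runs in time polynomial in $N$ and returns $\hat B$ with*
$$
\|\hat B-B^\circ\|_\Sigma^2\ \lesssim\ \frac{\sigma^2Kn}{N}\cdot\frac{T\log^3N}{\sqrt\gamma}.
$$

The largest eigenvalue of $\Sigma$ does not appear. If $K$ and $\gamma$ are fixed and $\rho/\sigma$ is at most polynomial in $n$, the bound matches Proposition 1(b) up to logarithms. In that case $n\operatorname{polylog}n$ labeled and $n^2\operatorname{polylog}n$ unlabeled networks give excess error $o(\sigma^2)$.

For community recovery, suppose all $K$ communities are nonempty. Let $n_{\min}$ be the smallest community size, and put
$$
\delta^2=\min_{u,v:\,z_u\ne z_v}\ \sum_{w\notin\{u,v\}}(B_{uw}-B_{vw})^2.
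$$

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that*
$$
N\ge c\,\frac{T\sigma^2\,(\log N+n/n_{\min})}{\gamma\delta^2}.
$$
*Then the estimated partition equals the true partition with probability at least $1-1/N$.*

Only the separation of the rows matters here, and $C$ may be singular.

**Remark 1.** The noise need not be independent of $A$. If $A$ is centered Gaussian and $Y\in[-1,1]$ depends on $A$ only through $\langle A,B_*\rangle$, then the best linear predictor is a multiple of $B_*$ (Brillinger, 1982). Thus logistic models with block-constant $B_*$ satisfy Assumption 1 with $\rho=1$ and $\sigma\lesssim1$.

**Remark 2.** The proof of Theorem 1 uses block structure, as opposed to low rank, only to fill in the diagonal. The theorem therefore also holds for trace regression with $n_1\times n_2$ covariates and any coefficient matrix of rank $K$. Take $n=n_1+n_2$, let $\mathcal V$ be the space of bipartite adjacency matrices, let $W^\circ$ denote projection onto $\mathcal V$, set $\hat D=0$, and replace $K$ by $2K$.

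Proposition 1(a) uses no unlabeled data. To examine whether efficient methods need them, we use the low-degree framework (Hopkins, 2018; Kunisky et al., 2019).

**Theorem 3.** *Fix $\eta\in(0,1/4)$. Let $n\to\infty$ along powers of two, with $N\ge n$ and*
$$
N^2(N+M)\le n^{4-4\eta}.
$$
*There are two distributions $\mathbb P$ and $\mathbb Q$ for the data with the following properties.*

*(a) $\mathbb P$ is a mixture of models satisfying Assumptions 1 and 2, with Gaussian networks, standard normal noise, $K=2$, $\gamma=1$, $\rho=n$, and $C_{11}=C_{22}=1=-C_{12}$.*

*(b) Uniformly over polynomials $f$ of degree at most $n^{\eta/2}$ in the data,*
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$

*(c) Suppose an algorithm uses $\lfloor N/2\rfloor$ labeled and $M$ unlabeled networks. Suppose that, with probability $1-o(1)$ under $\mathbb P$, it recovers the partition or returns $\hat B$ with $\|\hat B-B^\circ\|_\Sigma^2\le n^2/2$. Then, with polynomial overhead, it distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error.*

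The zero estimator has error $n(n-1)$ in these models, so (c) asks for very little. The theorem itself is unconditional. Reading it as a lower bound for all polynomial-time algorithms requires the hypothesis that low-degree tests are optimal for this testing problem. Under that hypothesis, $N\ge n^{4/3-o(1)}$ is necessary when $M=0$, and $M\ge n^{2-o(1)}$ is necessary when $N=n^{1+o(1)}$. The latter matches Theorem 1.

**Example.** Take two equal communities, a fixed $C$ with distinct rows, and $\sigma\ge1$. Then $\delta^2\asymp n$. Since $\|B^\circ\|_\Sigma\le n\|B^\circ\|_F$, we may take $T\lesssim\log n$.

a) *Independent edges.* Theorem 2 gives exact recovery from $n+\sigma^2/n$ labeled networks, up to logarithms. The bound of Arroyo and Levina for this case requires $N\gg n^4+\sigma^2$.

b) *Arbitrary subject effects.* Add to independent $N(0,1/2)$ edges any independent centered Gaussian element of $\mathcal V$ whose entries have variance at most $1/2$. This covers global effects, node effects, latent factors, and block models with any number of communities unrelated to $Z$. Assumption 2 holds with $\gamma=1$, so the sample size is the same as in a).

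c) *Misleading marginal covariances.* Let $n\ge8$ be divisible by four. Let $b,b'\in\mathcal V$ be the within-community indicators of two bisections whose parts intersect in sets of size $n/4$, scaled to unit Frobenius norm. Then $\langle b,b'\rangle\ge1/3$. Take Gaussian networks with
$$
\Sigma=I-b\otimes b+b'\otimes b'/\langle b,b'\rangle.
$$
On the span of $b,b'$ this operator has determinant $\langle b,b'\rangle$ and norm at most $4$, so we may take $\gamma=1/12$. If $B^\circ\propto b$, then $\mathbb E[YA]\propto\Sigma b=b'$. Spectral clustering of the marginal covariances converges to the wrong bisection, while Theorem 2 applies.

## 5 Discussion

The results suggest a use for reference samples of networks other than building a fixed atlas. Their second moments allow a response-specific partition to be learned efficiently, from about as many labeled subjects as exhaustive search needs for prediction. The reference sample must come from the same population, and it must be large. Our contribution is theoretical, and we have not evaluated the method numerically.

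Some gaps remain. Theorem 3 gives a lower bound on the number of subjects needed without unlabeled data, and we do not claim that the exponent $4/3$ is sharp. For growing $K$, our rate has $Kn$ in place of $n\log K+K^2$. Luo and Gao (2024) give low-degree evidence that the corresponding loss in graphon estimation is unavoidable for $K\le\sqrt n$, but we have not proved this for regression. Finally, $\hat B$ need not be block-constant. Under the conditions of Theorem 2, a block-constant estimate can be obtained by refitting on the recovered partition.

## A Appendix

### A.1 Proofs

We use the following standard facts. The first two, and Gaussian concentration, can be found in Vershynin (2018).

* **Bernstein's inequality.** A sum of $k$ independent centered variables with $\psi_1$ norms at most $b$ is $\lesssim b(\sqrt{ku}+u)$ in absolute value, with probability at least $1-2e^{-u}$. The same proof applies to martingale differences whose conditional $\psi_1$ norms are at most $b$. Also $\|XY\|_{\psi_1}\lesssim\|X\|_{\psi_2}\|Y\|_{\psi_2}$, without independence.
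* **Nets.** The unit sphere in dimension $d$ has a subset of at most $9^d$ points on which every linear or quadratic form attains at least half of its maximal absolute value.
* **Talagrand's comparison inequality** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose $\|\langle\xi,W\rangle\|_{\psi_2}\le b\|W\|_\Gamma$ for all $W$. Let $G\sim N(0,\Gamma)$, and let $F$ be a subset of the unit ball of $\|\cdot\|_\Gamma$ containing $0$. With probability at least $1-2e^{-u}$,
$$\sup_{W\in F}|\langle\xi,W\rangle|\lesssim b\Big(\mathbb E\sup_{W\in F}\langle G,W\rangle+\sqrt u\Big).$$
* **Gaussian matrices** (Tropp, 2012, Theorem 4.1). A centered symmetric $n\times n$ matrix $G$ with jointly Gaussian entries satisfies $\Pr(\|G\|>u)\le2n\exp(-u^2/(2\|\mathbb EG^2\|))$.

"With high probability" means with failure probability at most $N^{-10}$. Any fixed exponent can be obtained by enlarging constants. Each proof intersects fewer than $N^5$ such events.

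**Proof of Proposition 1.** (a) The difference $\hat B_{\rm LS}-B^\circ$ lies in one of at most $K^{2n}$ fixed subspaces of dimension at most $K(K+1)$. Apply Bernstein's inequality with $u\asymp d$ on a net of each. With high probability, all $W$ in these subspaces satisfy
$$
\frac1N\sum_t\langle A^{(t)},W\rangle^2\ge\frac12\|W\|_\Sigma^2,\qquad 
\frac1N\sum_t\epsilon_t\langle A^{(t)},W\rangle\lesssim\sigma\sqrt{d/N}\,\|W\|_\Sigma.
$$
Comparing the objective (2) at $\hat B_{\rm LS}$ and at $B^\circ$ gives the claim.

(b) For $x\in\{0,1\}^n$ put $B_x=h(x\mathbf 1^T+\mathbf 1x^T)$. With $y=x-x'$,
$$
\|B_x^\circ-B_{x'}^\circ\|_F^2=2h^2\big((n-2)\|y\|_2^2+(\mathbf 1^Ty)^2\big).
$$
This is of order $h^2n^2$ for all pairs in a Varshamov–Gilbert set of size $e^{\Omega(n)}$. The Kullback–Leibler divergences are $\lesssim Nh^2n^2/\sigma^2$, for any $M$. Apply Fano's inequality with $h^2n^2$ a small multiple of $\sigma^2n/N$. ∎

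Theorems 1 and 2 rest on the analysis of a single round. Condition (6) gives
$$
m\ge(c_0/4)Kn\ell^3/\sqrt\gamma.
$$
In particular, $n$, $K\ell^2$ and $\gamma^{-1/2}$ are at most $N$, and $J+1\lesssim\ell$. The constant $c_0$ is chosen last.

**Proposition 2.** *Under the conditions of Theorem 1, let $Q$ be fixed, with $\|Q-B^\circ\|_\Sigma\le s$ and $\sigma\le s$. Then, with high probability,*
$$
\|Q^+-B^\circ\|_\Sigma^2\lesssim\tau^2Kn\ell^3/\sqrt\gamma.
$$

We prove four lemmas in the setting of this proposition. Write $\Delta_0=B^\circ-Q$.

**Lemma 1.** *With high probability, $\frac78\Sigma\preceq\Gamma\preceq\frac98\Sigma$, the operator $\Gamma^{1/2}\Omega\Gamma^{1/2}$ has norm at most $2$, and $e=\Omega\Sigma\Delta_0-\Delta_0$ satisfies*
$$
\|e\|\lesssim\tau\sqrt{\ell/\gamma},\qquad\|e\|_\Gamma\lesssim\tau\sqrt{n\ell}.
$$

*Proof.* By Bernstein's inequality and a net, each $\Sigma^{-1/2}\hat\Sigma_b\Sigma^{-1/2}-I$ has norm $\lesssim\sqrt{(n^2+\ell)/(nm)}$. This is at most $1/8$ when $c_0$ is large. Then $F_b=I-\Gamma^{-1}\hat\Sigma_b$ has norm at most $2/7<1/2$ with respect to $\|\cdot\|_\Gamma$. The recursion for $\Omega_b$ gives the bound on $\Gamma^{1/2}\Omega\Gamma^{1/2}$.

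The errors $e_b=\Omega_b\Sigma\Delta_0-\Delta_0$ satisfy $e_b=F_be_{b-1}+\Gamma^{-1}(\Sigma-\hat\Sigma_b)\Delta_0$. Therefore
$$
e=-F_q\cdots F_1\Delta_0+\sum_{b=1}^qv_b,\qquad v_b=F_q\cdots F_{b+1}\Gamma^{-1}(\Sigma-\hat\Sigma_b)\Delta_0.
$$
The first term has $\Gamma$-norm $\lesssim2^{-q}s\le\tau$, and hence spectral norm $\lesssim\tau/\sqrt\gamma$.

To bound $v_b$, condition on batches $0,b+1,\dots,q$, on the event that they satisfy the estimates above. For $W\in\mathcal V$ we can write $\langle W,v_b\rangle=\langle W_b,(\Sigma-\hat\Sigma_b)\Delta_0\rangle$, where $W_b$ is now fixed and $\|W_b\|_\Gamma\le2^{b-q}\|W\|_{\Gamma^{-1}}$. This is a centered average of $nm$ independent products $\langle A,W_b\rangle\langle A,\Delta_0\rangle$. For $u\lesssim nm$, with probability at least $1-2e^{-u}$,
$$
|\langle W,v_b\rangle|\lesssim2^{b-q}\,\tau\sqrt{u/n}\ \|W\|_{\Gamma^{-1}}.
$$
For the spectral norm, take $W=(xx^T)^\circ$ with $x$ in a net of the unit sphere, and $u\asymp n+\ell$. Here $\|W\|_{\Gamma^{-1}}\lesssim\gamma^{-1/2}$. For the $\Gamma$-norm, take $W$ in a net of the unit sphere of $\|\cdot\|_{\Gamma^{-1}}$, and $u\asymp n^2+\ell$. Summing over $b$ completes the proof. ∎

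From now on we condition on unlabeled data satisfying Lemma 1. The residuals $r_t=Y_t-\langle A^{(t)},Q\rangle$ satisfy $\|r_t\|_{\psi_2}\lesssim s$ and $\mathbb E[r_tA^{(t)}]=\Sigma\Delta_0$. Thus
$$
X_t=B^\circ+e+\zeta_t,\qquad\zeta_t=r_t\Omega A^{(t)}-\Omega\Sigma\Delta_0,
$$
where the $\zeta_t$ are independent and centered. For $W\in\mathcal V$, Lemma 1 and Assumption 2 give
$$
\|\langle\Omega A,W\rangle\|_{\psi_2}\lesssim\|W\|_{\Gamma^{-1}},\qquad\|\langle\zeta_t,W\rangle\|_{\psi_1}\lesssim s\|W\|_{\Gamma^{-1}}. \tag{7}
$$
By projecting onto $\mathcal V$, these bounds hold for every $n\times n$ matrix $W$, with $\gamma^{-1/2}\|W\|_F$ in place of $\|W\|_{\Gamma^{-1}}$. Let $\bar\zeta$ and $\bar\zeta'$ be the averages of $\zeta_t$ over the two halves of the sample.

If a node $u$ is alone in its community, $B_{uu}$ can be changed without affecting $B^\circ$ or the form $ZCZ^T$. We redefine it to be $\hat D_{uu}$. Put
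$$
\Delta=B-\tilde B,\qquad E=e+\hat D-(B-B^\circ).
$$
Both matrices are determined by the first half of the sample. We have $\operatorname{rank}\Delta\le2K$ and
$$
X_t+\hat D-\tilde B=\Delta+E+\zeta_t. \tag{8}
$$

**Lemma 2.** *With high probability, $\|E\|\lesssim\tau\sqrt{\ell/\gamma}$ and $\|\Delta\|\lesssim\tau\sqrt{(n+\ell)/\gamma}$.*

*Proof.* Let $\alpha=\max_{u\ne v}|\bar X_{uv}-B_{uv}|$. Lemma 1, (7), Bernstein's inequality and a net give
$$
\alpha\lesssim\tau\sqrt{\ell/\gamma},\qquad\|\bar\zeta\|\lesssim\tau\sqrt{(n+\ell)/\gamma}.
$$
Suppose $u'\neq u$ is in the community of $u$, and let $v$ be the node chosen in step 4 of Algorithm 1. If $v=u'$, then $|\hat D_{uu}-B_{uu}|\le\alpha$. Otherwise, the criterion in step 4 is at most $2\alpha$ at $u'$, and hence at $v$. Taking $w=u'$ gives $|\bar X_{uu'}-\bar X_{vu'}|\le2\alpha$. Since $B_{uu'}=B_{uu}$ and $B_{vu'}=B_{uv}$, we get $|\hat D_{uu}-B_{uu}|\le5\alpha$. This proves the bound on $E$.

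Finally, $\tilde B$ is a best rank $K$ approximation of $B+E+\bar\zeta$ in spectral norm, so $\|\Delta\|\le2\|E+\bar\zeta\|$. ∎

The subspaces $U_t$ depend on $\bar\zeta$, so we need a uniform bound on the noise. Let $\mathcal N^*$ be the dual norm of $\mathcal N$ on $\mathcal V$. Let $\mathcal C$ be the cone of matrices $W^\circ$ with $W$ symmetric and of rank at most $k=2K+4K(J+1)$.

**Lemma 3.** *If $c_1$ is sufficiently large, then with high probability, for all $W_1\in\mathcal C$ and $W_2\in\mathcal V$,*
$$
|\langle\Gamma(e+\bar\zeta),W_1+W_2\rangle|\le c\,\tau\sqrt{Kn\ell^3}\,\|W_1+W_2\|_\Gamma+\lambda\,\mathcal N^*(W_2).
$$

*Proof.* The contribution of $e$ is covered by Lemma 1 and the Cauchy–Schwarz inequality. We treat $\bar\zeta$ in three steps.

*Step 1: a sub-Gaussian bound.* The event $\mathcal E=\{\sum_{t\le m}r_t^2\le cs^2m\}$ has high probability. Put $\xi=\Gamma\bar\zeta\,\mathbf 1_{\mathcal E}$. We claim that
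$$
\|\langle\xi,W\rangle\|_{\psi_2}\lesssim\tau\|W\|_\Gamma. \tag{9}
$$
Let $\|W\|_\Gamma=1$ and $g_t=\langle\Omega A^{(t)},\Gamma W\rangle$. By (7), $\|g_t\|_{\psi_2}\lesssim1$. For $1\le u\le m$, Bernstein's inequality gives $|\langle\xi,W\rangle|\lesssim\tau\sqrt u$ with probability at least $1-2e^{-u}$. For $u>m$, the definition of $\mathcal E$ gives
$$
|\langle\xi,W\rangle|\lesssim s+\tau\Big(\sum_{t\le m}g_t^2\Big)^{1/2}.
$$
Here $s\le\tau\sqrt u$, and $\sum_tg_t^2\lesssim u$ with probability at least $1-2e^{-u}$. This proves (9).

*Step 2: a Gaussian width.* Let $G\sim N(0,\Gamma)$. It has the same second moments as batch $0$, so $\mathbb EG^2=\Lambda$ and $\mathbb E\|G\|_F^2=\operatorname{tr}\Lambda=\operatorname{tr}\Gamma\lesssim n^2$. Since $\mathbb E(R_jGR_j)^2\preceq R_j\Lambda R_j$, inequality (3) and the Gaussian matrix bound give
$$
\mathbb E\,\mathcal N(G)\lesssim n\sqrt\ell.
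$$
Put $h=\ell\sqrt{K/n}$ and
$$
F=\{W_1+W_2:\ W_1\in\mathcal C,\ \mathcal N^*(W_2)\le h,\ \|W_1+W_2\|_\Gamma\le1\}.
$$
From $\mathcal N\le\sqrt n\|\cdot\|_F$ we get $\|W_2\|_F\le\sqrt n\,h$. Hence every $W_1$ appearing in $F$ has $\|W_1\|_F\lesssim N$.

We partition these matrices $W_1$ into small classes. Label the nodes with $\lceil\log_2n\rceil$ binary digits. For each digit, consider the submatrix whose rows have that digit equal to $0$ and whose columns have it equal to $1$. It avoids the diagonal, so its rank is at most $k$. By rounding the $O(kn)$ entries of a singular value decomposition, it can be specified to Frobenius accuracy $N^{-3}$ with $O(kn\ell)$ bits. Every off-diagonal entry, or its mirror image, belongs to one of these submatrices. We obtain $\exp(O(kn\ell^2))=\exp(O(Kn\ell^3))$ classes, each of Frobenius diameter at most $1/n$.

Let $F_i$ be the part of $F$ that arises from class $i$, and fix $W^i$ in that class. Then
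$$
\mathbb E\sup_{W\in F_i}\langle G,W\rangle\le\mathbb E\langle G,W^i\rangle+\frac{\mathbb E\|G\|_F}{n}+h\,\mathbb E\,\mathcal N(G)\lesssim\sqrt{Kn\ell^3}.
$$
Each supremum is a $1$-Lipschitz function of the standard Gaussian vector $\Gamma^{-1/2}G$. By Gaussian concentration, taking the maximum over classes adds at most $O(\sqrt{Kn\ell^3})$ to the expectation.

*Step 3: comparison.* By (9) and Talagrand's inequality, with high probability
$$
\sup_{W\in F}|\langle\xi,W\rangle|\lesssim\tau\sqrt{Kn\ell^3}.
$$
For general $W_1,W_2$, divide both by $\max\{\|W_1+W_2\|_\Gamma,\ \mathcal N^*(W_2)/h\}$. The lemma follows because $\sqrt{Kn\ell^3}/h=n\sqrt\ell$. ∎

The last lemma is deterministic. Here $\lambda_{\max}$ denotes the largest signed eigenvalue.

**Lemma 4.** *Let $S_0=0$ and $S_t=S_{t-1}+\Phi_t$ for $t\le m$, where $\Phi_t$ is symmetric and $\|\Phi_t\|\le\theta/\sqrt m$. Suppose $x^T\Phi_tx=0$ whenever $x$ lies in the span of the eigenvectors of $S_{t-1}$ with eigenvalue greater than $\theta$. Then $\lambda_{\max}(S_m)\le4\theta$.*

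*Proof.* We show by induction that $\lambda_{\max}(S_t)\le\mu_t:=3\theta+t\theta/m$. Write a unit vector as $x=x_1+x_2$, with $x_1$ in the stated span and $x_2$ orthogonal to it, and put $y=\|x_2\|_2$. Then
$$
x^TS_{t-1}x\le\mu_{t-1}(1-y^2)+\theta y^2\le\mu_{t-1}-2\theta y^2,\qquad x^T\Phi_tx\le\frac{2\theta y}{\sqrt m}+\theta y^2.
$$
The sum is at most $\mu_{t-1}+\theta(2y/\sqrt m-y^2)\le\mu_{t-1}+\theta/m$. ∎

**Proof of Proposition 2.** Condition also on a first half of the sample satisfying Lemmas 2 and 3. The matrix $H_t$ is then a function of $X_{m+1},\dots,X_{m+t-1}$. It always satisfies
$$
\|(2R_j-P_j)H_tP_j\|\le2\|R_jH_tR_j\|\le2^{1-j/2}\lambda. \tag{10}
$$
For a unit vector $x$ in the range of $P_j$, it follows that
$$
x^T\Phi_j(X,H_t)x=\langle X,xy_t^T\rangle,\qquad\|y_t\|_2\le2^{1-j/2}\lambda, \tag{11}
$$
where $y_t=(2R_j-P_j)H_tx$ is determined before observation $m+t$.

*Step 1: $S_{j,t}$ is close to a matrix of low rank.* By (7) and (11), the variables $x^T\Phi_j(\zeta_{m+t},H_t)x$ are martingale differences with conditional $\psi_1$ norm $\lesssim2^{-j/2}\lambda s/\sqrt\gamma$. Apply Bernstein's inequality on a net of the unit sphere in the range of $P_j$, with $u\asymp2^j+\ell\lesssim m$. With high probability, for all $j$ and $t$,
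$$
\Big\|\sum_{i\le t}\Phi_j(\zeta_{m+i},H_i)\Big\|\lesssim\frac{2^{-j/2}\lambda s}{\sqrt\gamma}\sqrt{m(2^j+\ell)}\lesssim\lambda s\sqrt{m\ell/\gamma}.
$$
By Lemma 2 and (10), $\sum_{i\le t}\Phi_j(E,H_i)$ obeys the same final bound. For large $c_2$, equation (8) now gives
$$
\|S_{j,t}-S^*_{j,t}\|\le\theta,\qquad S^*_{j,t}:=\Phi_j\Big(\Delta,\sum_{i\le t}H_i\Big). \tag{12}
$$
The matrix $S^*_{j,t}$ is the symmetric part of a matrix of rank at most $2K$. Its quadratic form vanishes on the kernel of that matrix, so it has at most $2K$ positive eigenvalues. By Weyl's inequality, $S_{j,t}$ has at most $2K$ eigenvalues greater than $\theta$. Therefore
$$
\dim U_t\le2K(J+1)\quad\text{for all }t. \tag{13}
$$

*Step 2: the increments are small.* Decompose the right side of (8) as
$$
(\Delta+E-\Omega\Sigma\Delta_0)+r_{m+t}\Omega A^{(m+t)}.
$$
By Lemmas 1 and 2, the first part has spectral norm $\lesssim s/\sqrt\gamma$. With high probability, $|r_{m+t}|\lesssim s\sqrt\ell$ for all $t$. By (7), (11) and a net, also with high probability,
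$$
\|\Phi_j(\Omega A^{(m+t)},H_t)\|\lesssim2^{-j/2}\lambda\sqrt{(2^j+\ell)/\gamma}\lesssim\lambda\sqrt{\ell/\gamma}.
$$
Together with (10), this gives $\|S_{j,t}-S_{j,t-1}\|\lesssim\lambda s\ell/\sqrt\gamma$. For large $c_2$ this is at most $\theta/\sqrt m$.

*Step 3: on average, $H_t$ has little correlation with $\Delta$.* Let $x$ be in the span of the eigenvectors of $S_{j,t-1}$ with eigenvalue greater than $\theta$. Then $P_jx=x$ and $H_tx=0$, so $x^T(S_{j,t}-S_{j,t-1})x=0$. Lemma 4 and (12) give $\lambda_{\max}(S^*_{j,m})\le5\theta$, and hence $\operatorname{tr}S^*_{j,m}\le10K\theta$. By (4),
$$
\frac1m\sum_t\langle H_t,\Delta\rangle=\frac1m\sum_j\operatorname{tr}S^*_{j,m}\le\frac{10K(J+1)\theta}{m}\lesssim\frac{\tau^2Kn\ell^{5/2}}{\sqrt\gamma}. \tag{14}
$$

*Step 4: from correlation to prediction error.* Put
$$
\hat\Delta_t=\bar X-\tilde B^\circ-\Gamma^{-1}H_t=\Delta^\circ+e+\bar\zeta-\Gamma^{-1}H_t.
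$$
The optimality condition for (5) is
$$
\langle H,\hat\Delta_t\rangle\le\langle H_t,\hat\Delta_t\rangle\quad\text{for every feasible }H. \tag{15}
$$
Thus the functional $\langle\cdot,\hat\Delta_t\rangle$ has norm $\langle H_t,\hat\Delta_t\rangle/\lambda$ on the subspace $\mathcal L=\{H\in\mathcal V:Hx=0\text{ for all }x\in U_t\}$, equipped with the norm $\mathcal N$. By the Hahn–Banach theorem, there is $W_2\in\mathcal V$ with
$$
\lambda\,\mathcal N^*(W_2)=\langle H_t,\hat\Delta_t\rangle,\qquad\hat\Delta_t-W_2\perp\mathcal L.
$$
If the columns of $O$ form a basis of $U_t$, the orthogonal complement of $\mathcal L$ in $\mathcal V$ consists of the matrices $(OW^T+WO^T)^\circ$. By (13), $W_1=\hat\Delta_t-W_2-\Delta^\circ$ belongs to $\mathcal C$. Since $H_t$ has zero diagonal, Lemma 3 gives
$$
\begin{aligned}
\|\hat\Delta_t-\Delta^\circ\|_\Gamma^2
&=\langle H_t,\Delta\rangle-\langle H_t,\hat\Delta_t\rangle+\langle\Gamma(e+\bar\zeta),W_1+W_2\rangle\\
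&\le\langle H_t,\Delta\rangle+c\,\tau\sqrt{Kn\ell^3}\,\|\hat\Delta_t-\Delta^\circ\|_\Gamma.
\end{aligned}
$$
Consequently,
$$
\|\hat\Delta_t-\Delta^\circ\|_\Gamma^2\le2\langle H_t,\Delta\rangle+c^2\tau^2Kn\ell^3. \tag{16}
$$
Finally, $Q^+-B^\circ=m^{-1}\sum_t(\hat\Delta_t-\Delta^\circ)$. The proposition follows from convexity, (14), (16) and $\Sigma\preceq\frac87\Gamma$. ∎

**Proof of Theorem 1.** Each round uses fresh data, so Proposition 2 applies conditionally on the earlier rounds. For large $c_0$, its bound is at most $s^2/4$. By induction, the input of round $i$ has error at most $\max\{\sigma,2^{1-i}\rho\}$ in the norm $\|\cdot\|_\Sigma$. In the last round $s=\sigma$, so $\tau^2=\sigma^2/m\le4T\sigma^2/N$. This gives the stated bound. The number of unlabeled networks used is $T(q+1)nm\le nN\log_2N$. The running time is addressed in Section A.2. ∎

**Proof of Theorem 2.** Work in the last round, where $\bar X'+\hat D=B+E+\bar\zeta'$. The matrix $\hat V$ is independent of $\bar\zeta'$. By (7), Bernstein's inequality and a net in $\mathbb R^K$, every row of $\bar\zeta'\hat V$ has norm $\lesssim\tau\sqrt{(K+\ell)/\gamma}$ with high probability. Together with Lemma 2, this shows that each row of $(\bar X'+\hat D)\hat V$ is within
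$$
\kappa=c_3\tau\sqrt{(K+\ell)/\gamma}
$$
of the corresponding row of $B\hat V$. Nodes in the same community are therefore joined.

Since $\tilde B(I-\hat V\hat V^T)=0$, we have $\|B(I-\hat V\hat V^T)\|\le\|\Delta\|$. Each row of $B(I-\hat V\hat V^T)$ occurs at least $n_{\min}$ times, so its norm is at most $\|\Delta\|/\sqrt{n_{\min}}$. Rows of $B\hat V$ from different communities are thus at distance at least $\delta-2\|\Delta\|/\sqrt{n_{\min}}$. By Lemma 2, the inequality $K\le n/n_{\min}$ and the hypothesis on $N$, this exceeds $4\kappa$. Hence no nodes from different communities are joined. ∎

**Proof of Theorem 3.** *Construction and part (a).* Let $g$ be the power of two with
$$
n^\eta\sqrt{N+M}\le g<2n^\eta\sqrt{N+M}.
$$
Then $g\to\infty$ and $g\le2n^{1-\eta}$, so $g$ divides $n$ for large $n$. Split the nodes into $g$ fixed parcels of equal size, and put $a=(n/g)^2$. Let $\mathcal S\subset\mathcal V$ consist of the matrices that vanish within parcels and are constant between each pair of parcels. Let $\Pi$ be the orthogonal projection onto $\mathcal S$.

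For $x\in\{\pm1\}^g$, give all nodes of parcel $i$ the label $x_i$, and let $B_{uv}$ be the product of the labels of $u$ and $v$. Then
$$
B^\circ=B_0+b\beta_x,\qquad b^2=n^2(1-1/g),
$$
where $B_0\perp\mathcal S$ does not depend on $x$, and $\beta_x\in\mathcal S$ has unit Frobenius norm. Let $A\sim N(0,\Sigma_x)$ with
$$
\Sigma_x=I+(a-1)(\Pi-\beta_x\otimes\beta_x),
$$
and let $\epsilon\sim N(0,1)$ be independent of $A$. We have $\Sigma_x\succeq I$ and $\operatorname{tr}\Sigma_x\le n^2/2+ag^2/2=n^2$. Also $\Sigma_xB^\circ=B^\circ$, so $\|B^\circ\|^2_{\Sigma_x}=n(n-1)$. Let $\mathbb P$ be the mixture over uniform $x$. This proves (a).

Make the following invertible linear change of variables, which does not depend on $x$:
$$
A'=\Pi A/\sqrt a,\qquad A''=(I-\Pi)A,\qquad Y'=\frac{Y-\langle A,B_0\rangle}{\sqrt{b^2+1}}.
$$
Given $x$, the component $A''$ is standard Gaussian on $\mathcal S^\perp$ and independent of $(A',Y')$. Moreover, $Y'\sim N(0,1)$ and
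$$
\operatorname{Cov}(A')=I-\vartheta\,\beta_x\otimes\beta_x,\qquad\mathbb E[Y'A']=h\beta_x,
$$
where $\vartheta=1-1/a$ and $h^2=b^2/(a(b^2+1))<1/a$. Define $\mathbb Q$ by making all copies of $A'$, $A''$ and $Y'$ independent and standard Gaussian.

*Part (b).* For any unit $\beta\in\mathcal S$, let $L_\beta$ be the likelihood ratio with respect to $\mathbb Q$ of the whole sample, when $\beta$ replaces $\beta_x$ in the last display. For symmetric $E_1,E_2$ of norm less than one, Gaussian integration shows that the likelihood ratios of $N(0,I+E_1)$ and $N(0,I+E_2)$ have inner product $\det(I-E_1E_2)^{-1/2}$ under $N(0,I)$.

For a labeled observation, the perturbation acts on the plane spanned by $\beta$ and the $Y'$ coordinate as $\left(\begin{smallmatrix}-\vartheta&h\\h&0\end{smallmatrix}\right)$. Its norm is less than one because $\vartheta+h^2<1$. With $\omega=\langle\beta,\beta'\rangle$, a $2\times2$ determinant gives
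$$
\mathbb E_{\mathbb Q}[L_\beta L_{\beta'}]=\phi(\omega):=\big[(1-h^2\omega)^2-\vartheta^2\omega^2\big]^{-N/2}(1-\vartheta^2\omega^2)^{-M/2}.
$$

The function $L_\beta$ depends only on the responses $Y'_t$ and the projections $\langle A'_t,\beta\rangle$. Expand it in orthonormal Hermite polynomials of these projections. The coefficients are functions of the responses and do not depend on $\beta$. Let $L_\beta^{(d)}$ be the part of total degree $d$. We have $L_\beta^{(0)}=1$, since the responses have the same law under both distributions.

Orthonormal Hermite polynomials of degrees $i$ and $j$, evaluated at standard normal variables with correlation $\omega$, have inner product $\omega^i\mathbf 1\{i=j\}$. Therefore
$$
\mathbb E_{\mathbb Q}[L_\beta^{(d)}L_{\beta'}^{(d)}]=\phi_d\,\omega^d,\qquad\phi_d\ge0,\qquad\sum_d\phi_d\,\omega^d=\phi(\omega).
$$
For a polynomial $f$ of degree at most $D$, the Cauchy–Schwarz inequality gives
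$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{d=1}^D\phi_d\,\mathbb E\langle\beta_x,\beta_{x'}\rangle^d, \tag{17}
$$
where $x,x'$ are independent and uniform.

Here $\langle\beta_x,\beta_{x'}\rangle=((x^Tx')^2-g)/(g(g-1))$. Since $x^Tx'$ is a sum of $g$ independent signs, the $d$th absolute moment of this overlap is at most $(cd/g)^d$. To bound $\phi_d$, put $\omega_0=n^\eta/g$, which is at most $(N+M)^{-1/2}\le1/4$ for large $n$. Using $-\log(1-y)\le2y$ for $0\le y\le9/16$,
$$
\log\phi(\omega_0)\le\frac{2N\omega_0}{a}+(N+M)\omega_0^2\le4N\sqrt{N+M}\,n^{2\eta-2}+1\le5.
$$
Hence $\phi_d\le e^5\omega_0^{-d}$. For $D\le n^{\eta/2}$, the sum in (17) is at most $e^5\sum_{d\ge1}(cn^{-\eta/2})^d=o(1)$.

*Part (c).* The partition determines $B$ in these models, so it suffices to consider an algorithm that returns $\hat B$. Compute its mean squared residual on the unused labeled networks. Under $\mathbb P$, given $x$ and a successful $\hat B$, the residuals are independent centered normal variables with variance at most $n^2/2+1$. Under $\mathbb Q$, given $\hat B$ and the networks, they are independent normal variables with variance $b^2+1=(1-o(1))n^2$. Comparing the mean squared residual with $3n^2/4$ gives a test with vanishing error. ∎

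### A.2 Solving the convex program

We count real arithmetic operations and treat eigendecomposition as a polynomial-time operation. Apart from linear algebra in dimension at most $n^2$, the method solves at most $N/2$ instances of (5). Each is a convex quadratic program with spectral norm constraints.

Exact solutions are not needed. The proof uses only feasibility and (15). If (15) holds with additive error $\tau^2$, the right side of (16) increases by $2\tau^2$, which does not affect the result.

On the event of Lemma 1, the feasible set has diameter $d_0\lesssim\lambda\sqrt{n/\gamma}$ in the norm $\|\cdot\|_{\Gamma^{-1}}$. If a feasible $H$ violates (15) by more than $\tau^2$, a line search towards $H$ decreases the squared objective by at least $\min\{\tau^2,\tau^4/d_0^2\}$. It therefore suffices to minimize the squared objective to accuracy $\tau^2/\operatorname{poly}(N)$. Within the subspace $\mathcal L$, the feasible set contains a Frobenius ball of radius $\lambda/\sqrt n$ and is contained in one of radius $\lambda\sqrt n$. With high probability, the squared objective is at most $\tau^2\operatorname{poly}(N)$ on this set. The ellipsoid method thus reaches the required accuracy in polynomial time.
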